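# Cure as Equilibrium: Limits of Concept-aware Mitigation with a Biased Concept Bank

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-aware mixup counters spurious correlations by blending training images with images from a concept bank. Its convergence guarantee (Wu et al., 2023) assumes a fixed number of spurious concepts and a bank whose images show nothing but their concept. We study how far these assumptions can be relaxed. We use the same two-class Gaussian model, with a deterministic mixing weight and a linear classifier with intercept trained on the population. A *cure* is a choice of sampling probabilities after which the classifier ignores all $m$ spurious concepts.

For the squared loss, every bank admits a cure once its images receive enough weight, but approximating one is PPAD-complete. For bounded signal, a simple iteration converges geometrically when the bank's bias is at most $c/m$, while bias $m^{-1+\varepsilon}$ already makes accuracy $1/m$ PPAD-hard. With polynomially large bias and polynomially small spurious noise, it is PPAD-hard to bring the worst-group error below 99%, although 1% is attainable. Finally, we prove a dichotomy for smooth, strictly convex losses with an exponential tail. The exponential loss is cured by one convex minimization. For every other such loss, including cross-entropy, accuracy $m^{-2}$ is PPAD-hard at the mixing weight that just suffices to balance the classes.

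## 1. Introduction

A classifier that sees camels mostly on sand may learn to detect sand. Discover and Cure (DISC; Wu et al., 2023) addresses this by finding such concepts and blending pictures of them into the other classes. It alternates between updating the model and updating how often each concept is sampled. The accompanying theorem states that this loop converges exponentially fast and improves on empirical risk minimization.

That analysis represents a picture of concept $j$ by the basis vector $e_j$. Real pictures carry more: a photograph of sand may also contain tan, fur-like texture, which is legitimate evidence for a camel. Wu et al. list bias in the bank as a limitation. Their ablation also finds that suppressing some spurious concepts can strengthen others, which motivates the adaptive loop. We ask whether some adaptive rule can always find the right sampling probabilities efficiently.

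**Cure as Equilibrium.** With a biased bank, sampling one concept changes the invariant weights. This changes how well the model fits images carrying the other concepts, and hence how strongly those concepts act. We show that this feedback can encode an arbitrary two-player game. Our **contributions**, all for linear classifiers in the Gaussian model of Section 3, are:

- We prove that bias never destroys the existence of a cure (Theorem 1).
- For the squared loss and bounded signal, we locate the exponent of the tolerable bias. Bias $c/m$ permits geometric convergence, and bias $m^{-1+\varepsilon}$ makes accuracy $1/m$ PPAD-hard. With large bias and small spurious noise, even 99% worst-group error is hard to beat (Theorems 2 and 3).
- Among losses with an exponential tail, we show that the exponential loss reduces to convex minimization, and that all others are PPAD-hard at the balancing weight (Theorem 4).

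## 2. Related Work

**Curing Spurious Bias.** Yao et al. (2022) and Wu et al. (2023) give guarantees for selective mixup in Gaussian models. Li et al. (2023) document that mitigating one shortcut can amplify another. Alavi (2026) explains this effect for edits that randomize shortcuts exactly, and also analyzes edits that wrongly flip the core feature. Qraitem et al. (2024) show that adding synthetic images can create a new bias. These works do not study the complexity of choosing the intervention.

**Hardness of Discovery.** Zhou et al. (2026) show, under a sparse recovery hypothesis, that finding the invariant subspace can be intractable. Our barrier persists after discovery: the algorithm is given the distribution, the bank and the list of spurious concepts.

**Hardness of Retraining.** The closest result is by Anagnostides et al. (2026), who prove that performative stability is PPAD-hard just beyond the contraction regime. They encode a fixed-point problem in the way the data responds to the model. Here there is no such response to design. The training distribution is a mixture of fixed components, so the feedback must come from the convex learner itself. Moitra and Rohatgi (2023) study the hardness of zeroing a least-squares coefficient by removing as little data as possible, and Bolte et al. (2024) study general bilevel programs. Our problem has no objective to optimize and always has a solution.

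**Borrowed Tools.** Dividing a budget by a marginal loss resembles the welfare weights of Negishi (1960), and our convex program is analogous to that of Eisenberg and Gale (1959). Our iteration is a replicator dynamic with mutation (Hofbauer and Sigmund, 1998). The reductions start from Chen et al. (2009) and Deligkas et al. (2022).

## 3. Framework

Appendix A collects the notation.

### 3.1 Problem Formulation

The label $y\in\{\pm1\}$ and the environment $i\in[k]$ are uniform and independent. The input is $x=(x_{inv},x_{spu})\in\mathbb R^p\times\mathbb R^m$, where
$$x_{inv}=y\mu+\epsilon_{inv},\qquad x_{spu}=\gamma+\epsilon_{spu},\qquad \gamma=\gamma_y^{(i)}\in\{0,1\}^m .$$
The noises are independent, with $\epsilon_{inv}\sim N(0,I)$, $\epsilon_{spu}\sim N(0,\sigma^2I)$ and $0<\sigma\le1$. Each spurious concept occurs in only one class, its *owner*. For $\sigma=1$ this is the model of Wu et al. with whitened invariant noise. Put
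$$\bar\gamma_y=\mathbb E[\gamma\mid y],\qquad \delta=\tfrac12(\bar\gamma_+-\bar\gamma_-),\qquad \Gamma=\max_y\|\bar\gamma_y\|_1\le m .$$

### 3.2 Concept Bank

**Definition 1 (Biased bank).** A bank gives a finite list $B_j\subset\mathbb R^p$ for each $j\in[m]$. An image of concept $j$ is $c=(b,e_j)$, with $b$ uniform on $B_j$. The *bias* $\beta$ is the largest $\|b\|_2$ in the bank. The index $j=0$ denotes the blank image $c=0$.

We write $b_j$ and $C_j$ for the mean and covariance of $B_j$. The analysis of DISC has $\beta=0$.

An *intervention* consists of a weight $\lambda\in(0,1)$ and distributions $P=(P^+,P^-)$ on $\{0,\dots,m\}$. An example of class $y$ becomes $\lambda x+(1-\lambda)c$, where $c$ is an independent image of a concept $J\sim P^y$. We rescale this to
$$x'=x+ac,\qquad a=(1-\lambda)/\lambda .$$
The learner minimizes $\mathbb E\,\ell(y(w^\top x'+w_0))$ over $w_0$ and $w=(u,v)$, where $u$ is the invariant part and $v$ the spurious part.

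**Definition 2 (Cure).** An intervention is an *$\eta$-cure* if the minimizer satisfies $\|v\|_1\le\eta\|u\|_2$. It is a *cure* if $v=0$.

The norm $\|v\|_1$ is the largest change in the score that switching spurious concepts can cause. As in Wu et al., the test classifier is $\operatorname{sgn}(w^\top x)$. Its *worst-group error* is its largest error on unmixed data over all $y$ and all $\gamma\in\{0,1\}^m$.

### 3.3 On Curing as a Game

For $a\ge\Gamma$, the *balancing distribution*
$$\pi^y_j=\bar\gamma_{-y,j}/a\quad(j\ge1),\qquad \pi_0^y=1-\|\bar\gamma_{-y}\|_1/a$$
gives every spurious concept the same mean in both classes:
$$\delta_j+\tfrac a2(\pi_j^+-\pi_j^-)=0.\tag{1}$$
Let $\mathcal X$ be the set of $P$ that vanish wherever $\pi$ does. Like DISC, these interventions never mix a concept into its owner.

Balance need not give a cure when $\beta>0$. For the squared loss, the correction is described by
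$$q=\tfrac12(P^++P^-),\qquad A(P)=I+a^2\sum_jq_jC_j,\qquad \tilde\mu=\mu-\sum_j\delta_jb_j,\qquad u^\circ=A(P)^{-1}\tilde\mu .$$
View the classes as players and the concepts as actions, with payoffs $h_j^y=ya\,b_j^\top u^\circ$ and average payoffs $\bar h^y=\sum_jP_j^yh_j^y$. Define
$$F_j^y(P)=\pi_j^y-P_j^y+P_j^y\,(h_j^y-\bar h^y).\tag{2}$$
Lemma 1 below shows that every zero of $F$ is a cure. Small payoffs keep the zeros near $\pi$. Large payoffs force each class to play an approximate best response.

**Algorithm 1.** Start from $P_0=\pi$ and repeat $P_{t+1}=P_t+\frac12F(P_t)$.

## 4. Theoretical Analysis

**General Assumptions.** The squared loss is $\ell(t)=(1-t)^2$. A loss is *exponential-tailed* if it is $C^2$ and there are constants $\psi_0,\Psi>0$ such that $g=-\ell'$ satisfies
$$0<\ell''\le\Psi g\ \text{ on }\mathbb R,\qquad \ell''\ge\psi_0\,g\ \text{ on }[0,\infty).$$
Cross-entropy, $\log(1+e^{-t})$, and the exponential loss, $e^{-t}$, are examples.

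An instance is *standard* if:

- $k=2$, each class owns $m/2$ concepts, and each concept occurs in exactly one environment of its owner;
- $\|\mu\|_2\le4$;
- every coordinate of $\mu$, and of every $b$ in the bank, has absolute value at most $1/m$.

In complexity statements, inputs and outputs are rational and given explicitly.

**Theorem 1 (Existence).** *Let $\ell$ be squared or exponential-tailed. For every bank and every $a\ge\Gamma$, some $P\in\mathcal X$ is a cure. If $\beta=0$ and $a<\Gamma$, there is no cure.*

**Theorem 2 (Small bias).** *Let $\ell$ be squared, $a\ge\Gamma$ and $a\beta(1+\|\mu\|_2)\le1/10$. Then Algorithm 1 converges to a cure, and the model trained on $P_t$ has*
$$\|v\|_2\le(1+a)\,\sigma^{-2}\,(3/4)^t .$$

For $a=\Gamma$ and $\|\mu\|_2\le4$, this covers all banks with $\beta\le1/(50m)$. The next theorem shows that no efficient method improves the exponent, unless PPAD is solvable in polynomial time.

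**Theorem 3 (Lower bound).** *Let $\ell$ be squared. Given an instance, $a\ge\Gamma$ and $\eta>0$, finding an $\eta$-cure $P$ is PPAD-complete. Moreover, the following hold on standard instances, even if the algorithm may choose any $P$ and any $\lambda\ge2^{-m^c}$, for a suitable constant $c>0$.*

*(a) For every fixed $\varepsilon\in(0,1)$, finding a $(1/m)$-cure is PPAD-hard when $\sigma=1$ and $\beta\le m^{-1+\varepsilon}$. Here $c$ depends on $\varepsilon$.*

*(b) There is a family of instances, with $\beta$ and $1/\sigma$ polynomial in $m$, on which every cure has worst-group error below $0.01$, while finding an intervention with worst-group error at most $0.99$ is PPAD-hard.*

The reduction uses the two moments of the bank separately. The covariance of a concept's images shrinks certain invariant weights, and so records how often that concept is sampled. The means of other concepts read these records and combine them into the payoffs of a prescribed game.

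**Theorem 4 (Dichotomy).** *Fix an exponential-tailed loss $\ell$.*

*(a) Suppose $\ell(t)=\alpha e^{-\alpha' t}+\alpha''$. For every bank and every $a\ge\Gamma$, let $u$ minimize the strongly convex function*
$$\Lambda(u)=\tfrac12\|u\|_2^2-u^\top\mu+\tfrac12\sum_{y,j}\pi_j^y\log Z_j^y(u),\qquad Z_j^y(u)=\mathbb E_{b\sim B_j}e^{-ay\,u^\top b}.$$
*Then $P_j^y\propto\pi_j^y/Z_j^y(u)$ is a cure.*

*(b) For every other $\ell$ and every fixed $\varepsilon\in(0,1)$, finding an $m^{-2}$-cure at $a=\Gamma$ is PPAD-hard. This holds on standard instances with $\sigma=1$, $\beta\le m^{-1+\varepsilon}$ and at most two images per concept.*

A concept corrects the spurious weights in proportion to $-\ell'$, and its variability shrinks the invariant weights in proportion to $\ell''$. Only the exponential loss keeps the ratio of the two constant. For any other loss, the ratio serves as the activation function of a recurrent network that we can program.

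Appendix B discusses the assumptions and contains all proofs.

## 5. Conclusion and Discussions

In this model, bias in a concept bank leaves a cure in place but can make it intractable to find. The lower bounds apply to every polynomial-time rule for setting the sampling probabilities, so a better sensitivity score cannot remove them. A sufficiently clean bank does remove them for the squared loss, and so does switching to the exponential loss.

**Limitations.** The lower bounds are worst-case and concern sampling probabilities chosen per concept. They do not apply to a learner that can directly impose $v=0$, or to a method that edits the bank. We add an intercept to the learner of Wu et al., and we use a deterministic $\lambda$ where their implementation samples it. A cure is also a stronger goal than their conclusion of beating empirical risk minimization. Our results therefore limit extensions of their theorem and do not contradict it.

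**Future Works.** We do not know whether the gap in Theorem 3(b) is possible with $\sigma=1$ or with cross-entropy. Random mixing weights also remain open.

## A. Notation Table

| Notation | Meaning |
|---|---|
| $u$, $v$, $w_0$ | Invariant weights, spurious weights, intercept |
| $b_j$, $C_j$, $\beta$ | Mean and covariance of $B_j$; bias of the bank |
| $a$, $\Gamma$ | Mixing ratio; smallest ratio that permits balance |
| $P^y$, $q$, $\pi^y$ | Sampling, pooled and balancing distributions |
| $g$ | Negative derivative of the loss |
| $e_j$, $f_{\cdot}$ | Spurious basis vectors (with $e_0=0$); invariant basis vectors |
| $Z$, $\Phi$ | Standard normal variable and its distribution function |

Norms without a subscript are Euclidean or operator norms.

## B. Theoretical Analysis

**Clarification on the assumptions.** Standard instances with $\sigma=1$ meet the distributional conditions of Wu et al. The supports are disjoint, each concept has variance $1/4$ across environments, the invariant covariance is $I$, and $\|\mu\|_\infty\to0$. At $a=\Gamma=m/4$, the cure of Theorem 1 uses no blank images.

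The bound $1/m$ on coordinates can be arranged after the fact. Replace each invariant coordinate of $\mu$ and of each $b$ by $K^2$ copies scaled by $1/K$. This is an isometric embedding. Its orthogonal complement carries only independent centered noise, which receives zero weight by Jensen's inequality. Thus $v$, $\|u\|$, $\beta$ and all test errors are unchanged. A polynomial $K$ suffices, so we ignore this bound below.

We use four published results.

- **(F1)** (Chen et al., 2009.) Given an $N\times N$ two-player game with payoffs in $[0,1]$, it is PPAD-hard to find mixed strategies from which neither player can gain more than $1/N$ by deviating.
- **(F2)** (Etessami and Yannakakis, 2010.) Consider self-maps of rational polytopes that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding a point that moves by at most a given rational amount is in PPAD.
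- **(F3)** (Deligkas et al., 2022, Theorem 2.1.) The following problem, Pure-Circuit, is PPAD-complete. Each node of a possibly cyclic circuit is the output of exactly one gate, and must be assigned a value in $\{0,1,\bot\}$. A NOR gate has two inputs; it must output 1 if both are 0, and 0 if either is 1. A PURIFY gate has one input and two outputs; at least one output must lie in $\{0,1\}$, and both must copy an input in $\{0,1\}$.
- **(F4)** (Hornik, 1991.) If $\psi$ is continuous, bounded and nonconstant, then networks with one hidden layer and activation $\psi$ are uniformly dense in the continuous functions on any compact subset of $\mathbb R^d$.

### B.1 Optimality Conditions

For the squared loss, let $W=\frac12\sum_y\operatorname{Cov}(x'\mid y)\succeq\sigma^2I$ and $\Delta=\mathbb E[yx']$. Since $\operatorname{Cov}(x')=W+\Delta\Delta^\top$, the fitted slope is $W^{-1}\Delta$ times a factor in $(0,1]$. It therefore suffices to prove our claims for $w=W^{-1}\Delta$.

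**Lemma 1.** *Put $G=\frac12\sum_y\operatorname{Cov}(\gamma\mid y)$, $s_0=0$, $s_j=b_j^\top u+v_j$, $\bar s_y=\sum_jP_j^ys_j$ and*
$$\rho_j=\frac a2\sum_yP_j^y\big(y-a(s_j-\bar s_y)\big),\qquad j\in[m].\tag{3}$$
*Then $Ww=\Delta$ is equivalent to*
$$A(P)u=\mu+\sum_j\rho_jb_j,\qquad(\sigma^2I+G)v=\delta+\rho.\tag{4}$$
*If $a\ge\Gamma$, the solution satisfies*
$$\|w-(u^\circ,0)\|\le\frac{a(1+\beta)}{2\sigma^2}\,\|F(P)\|_1.\tag{5}$$

*Proof.* Write $\bar c_j=(b_j,e_j)$. Then $\Delta=(\mu,\delta)+\frac a2\sum_{y,j}yP_j^y\bar c_j$. By the law of total covariance,
$$Ww=\big(A(P)u,\ (\sigma^2I+G)v\big)+\frac{a^2}2\sum_{y,j}P_j^y(s_j-\bar s_y)\bar c_j .$$
This gives (4).

Now evaluate (3) at $w^\circ=(u^\circ,0)$. There $a(s_j-\bar s_y)=y(h_j^y-\bar h^y)$, so $\rho_j=\frac a2\sum_yy(\pi_j^y-F_j^y)$. By (1), $r_j:=\delta_j+\rho_j=-\frac a2(F_j^+-F_j^-)$. Hence $\Delta-Ww^\circ=(\sum_jr_jb_j,\ r)$ has norm at most $\frac a2(1+\beta)\|F\|_1$. This proves (5). ∎

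Next let $\ell$ be exponential-tailed. It is bounded below, tends to $+\infty$ at $-\infty$, and satisfies
$$g(t+s)\le e^{\Psi|s|}g(t).\tag{6}$$
The Gaussian noise is nondegenerate, so the risk is strictly convex and coercive. Let $t=y(w^\top x'+w_0)$ be the margin. Let $\tilde{\mathbb P}$ be the *tilted* law, with density $g(t)/\mathbb Eg(t)$, and put $\chi=\mathbb E\ell''(t)/\mathbb Eg(t)>0$. Gaussian integration by parts turns the first-order conditions into
$$\tilde{\mathbb E}y=0,\qquad\chi u=\mu+a\tilde{\mathbb E}[yb],\qquad\chi\sigma^2v=\tilde{\mathbb E}[y\gamma]+a\tilde{\mathbb E}[ye_J].\tag{7}$$

**Lemma 2.** *Suppose $(u,0,w_0)$ satisfies the first two equations in (7), and $\tilde{\mathbb P}(J=j\mid y)=\pi_j^y$ for all $y,j$. Then $P$ is a cure.*

*Proof.* When $v=0$, the tilt does not involve the environment. The tilted classes are equally likely, so $\tilde{\mathbb E}[y\gamma]=\delta$. The third equation is then (1). ∎

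### B.2 Existence and Upper Bounds

*Proof of Theorem 1.* For the squared loss, $|h_j^y|\le H:=a\beta\|\tilde\mu\|$ because $A(P)\succeq I$. We have $\sum_jF_j^y=0$ and $F_j^y\ge-(1+2H)P_j^y$. Also $F_j^y=0$ when $\pi_j^y=P_j^y=0$. Hence $P\mapsto P+\xi F(P)$ maps $\mathcal X$ into itself for $0<\xi\le1/(1+2H)$. Brouwer's theorem gives a zero of $F$, which is a cure by (5).

For an exponential-tailed loss, minimize the risk subject to $v=0$. The minimizer is unique and continuous in $P$. Let $g_j^y(P)>0$ be the resulting mean of $g(t)$ for class $y$ mixed with concept $j$. Map $P\in\mathcal X$ to the distributions proportional to $\pi_j^y/g_j^y(P)$. Brouwer's theorem gives a fixed point, at which $\tilde{\mathbb P}(J=j\mid y)\propto P_j^yg_j^y\propto\pi_j^y$. Lemma 2 applies.

Finally, if $\beta=0$ and $v=0$, then (4) or (7) gives $\delta_j+\frac a2(P_j^+-P_j^-)=0$. Thus $P_j^y\ge\bar\gamma_{-y,j}/a$, and summing over $j$ gives $a\ge\Gamma$. ∎

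*Proof of Theorem 2.* Since $\|\delta\|_1\le\Gamma\le a$, we have $\|\tilde\mu\|\le\|\mu\|+a\beta$ and so $H\le1/10$. The iterates therefore stay in $\mathcal X$.

Let $D=\|P-P'\|_1$. From $\|C_j\|\le\beta^2$ we get $\|A(P)-A(P')\|\le(a\beta)^2D/2$. The resolvent identity then gives $\|h(P)-h(P')\|_\infty\le H(a\beta)^2D/2$. The last term of (2) thus changes in $\ell_1$ norm by at most
$$3HD+4\|h(P)-h(P')\|_\infty\le D/2 .$$
So $P\mapsto P+\frac12F(P)$ contracts by a factor $3/4$. It follows that $\|F(P_t)\|_1\le(3/4)^t\|F(\pi)\|_1\le4H(3/4)^t$. Now apply (5). ∎

*Proof of membership in Theorem 3.* If $\tilde\mu=0$, then $\pi$ is a cure. Otherwise $\|u^\circ\|\ge\|\tilde\mu\|/(1+a^2\beta^2)$. By (5), $P$ is an $\eta$-cure once $\|F(P)\|_1$ is below a positive rational of polynomial bit length. Apply (F2) to $P\mapsto P+\xi F(P)$, with a rational $\xi$ as above. ∎

*Proof of Theorem 4(a).* Rescaling reduces to $\ell(t)=e^{-t}$, for which $\chi=1$. Take $v=0$ and the stated $u$ and $P$. Then $\tilde{\mathbb P}(J=j\mid y)\propto P_j^yZ_j^y(u)\propto\pi_j^y$. Choose $w_0$ so that $\tilde{\mathbb E}y=0$. The equation $\nabla\Lambda(u)=0$ is now the second equation in (7), and Lemma 2 applies. ∎

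### B.3 Hardness for the Squared Loss

Take a game as in (F1), with $N$ large. Player $y\in\{\pm\}$ receives $(R^yz^{-y})_i$ for action $i$ against the mixed strategy $z^{-y}$, where $R^y\in[0,1]^{N\times N}$. The construction has parameters $T\in\mathbb N$ and $\tau>0$. Constants in $O(\cdot)$ are absolute.

**Spurious concepts.** A *twin pair* consists of two concepts with the same owner and the same list. One occurs only in environment 1 and the other only in environment 2. There are $2N$ *types* $\theta=(y,i)$. For each type and each owner $o\in\{\pm1\}$, create $T$ twin pairs. Thus $m=8NT$, and $\delta_j=o/4$ for a concept with owner $o$.

**Invariant concepts.** There is one coordinate $*$, with $\mu_*=3$. There are also coordinates $(\theta,r)$, where $\theta$ is a type or a reference symbol $\circ$, and $r\in[2N]$. On these, $\mu$ equals $1/(3N)$. Hence $\|\mu\|^2\le10$.

**Bank.** All concepts of a type share one list. Put $\zeta=(1+N^{-2})^2-1$ and
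$$d_\theta=\frac{3N}{\zeta}\sum_r(f_{\circ,r}-f_{\theta,r}),\qquad b_{(y,i)}=y\tau\Big(f_*+\sum_lR^y_{il}\,d_{(-y,l)}\Big).$$
The list of type $\theta$ has mean $b_\theta$ and covariance $D_\theta^2$. Here $D_\theta$ is diagonal, with entry $0$ at $*$ and entry $\tau2^{-r}(1+N^{-2}\mathbf 1\{\theta'=\theta\})$ at $(\theta',r)$.

To realize these moments, take the vectors $b_\theta\pm D_\theta\omega$, with $\omega$ ranging over the rows of a Sylvester–Hadamard matrix truncated to $p$ columns. Since $\|d_\theta\|\le3N^{7/2}$ and $\|D_\theta\omega\|\le2\tau\sqrt N$, we have $\beta\le\tau N^5$.

**Lemma 3.** *Assume*
$$\eta\le\min(100,\tau N^{-2}),\qquad\sigma^2\eta(1+\tau)\le N^{-12},\qquad N^5/m\le\tau\le2^N.\tag{8}$$
*Let $(a,P)$ be any $\eta$-cure with $a\le2^N$. Let $z_i^y$ be proportional to the $P^y$-mass of type $(y,i)$. Then $(z^+,z^-)$ is an $O(N^{-2})$-approximate Nash equilibrium.*

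*Proof.* **Step 1 (The invariant weights record $q$).** Let $q_\theta$ be the $q$-mass of type $\theta$. Put $\bar q=\sum_\theta q_\theta$ and $\kappa_r=(a\tau)^24^{-r}$. Each type is split equally between the two owners, so $\tilde\mu=\mu$. The matrix $A(P)$ is diagonal, so $u^\circ_*=3$ and
$$d_\theta^\top u^\circ=\sum_r\frac{\kappa_rq_\theta}{(1+\kappa_r\bar q)(1+\kappa_r\bar q+\zeta\kappa_rq_\theta)}\in\Big[\frac{\phi q_\theta}{1+\zeta},\ \phi q_\theta\Big],\qquad\phi=\sum_r\frac{\kappa_r}{(1+\kappa_r\bar q)^2}.\tag{9}$$
The numbers $t_r=\kappa_r\bar q$ form a geometric sequence of ratio $1/4$. Hence $\phi\bar q\le\sum_r\min(t_r,1/t_r)<3$. Therefore
$$b_{(y,i)}^\top u^\circ=y\tau(3+U_i^y),\qquad U_i^y:=\sum_lR^y_{il}\,d_{(-y,l)}^\top u^\circ\in[0,3].$$

**Step 2 (The fitted model is close to $u^\circ$).** For twins $j,j'$, the sum $\gamma_j+\gamma_{j'}$ is constant given $y$. So $G(e_j+e_{j'})=0$, and (4) gives
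$$\rho_j+\rho_{j'}=-o/2+\sigma^2(v_j+v_{j'}).\tag{10}$$
The terms $-o/2$ cancel within each type. Thus $A(P)u=\mu+\sigma^2\sum_jv_jb_j$, and
$$\|u-u^\circ\|\le\sigma^2\beta\eta\|u\|\le N^{-7}\|u\|.$$
In particular, $\|u\|\le4$ and $\|v\|_1\le4\eta$. Every concept $j$ of type $(y,i)$ then has
$$|s_j-y\tau(3+U_i^y)|\le4\beta N^{-7}+4\eta\le8\tau N^{-2}.\tag{11}$$

**Step 3 (The mixing ratio is large).** By (8) and (10), each twin sum $\rho_j+\rho_{j'}$ has sign $-o$ and magnitude at least $1/4$. Hence $\|\rho\|_1\ge m/8$. On the other hand, (11) gives $|s_j|\le7\tau$, so (3) gives $\|\rho\|_1\le a(1+14a\tau)$. Multiplying by $\tau$ yields $N^5/8\le a\tau+14(a\tau)^2$. Thus
$$a\tau\ge N^2.\tag{12}$$

**Step 4 (Each class plays a best response).** We have
$$0\le w^\top Ww=w^\top\Delta=u^\top\mu+v^\top\delta+\tfrac a2(\bar s_+-\bar s_-),$$
so $\bar s_-\le\bar s_++O(1/a)$. By (3),
$$\rho_j>0\ \Rightarrow\ s_j<\max_y(\bar s_y+y/a)\le\bar s_++O(1/a),$$
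$$\rho_j<0\ \Rightarrow\ s_j>\min_y(\bar s_y+y/a)\ge\bar s_--O(1/a).$$
By Step 3, every type contains concepts with $\rho_j$ of both signs. Using (11) and (12),
$$y\bar s_y\ge\tau\big(3+\max_iU_i^y-O(N^{-2})\big).$$

Let $p_i^y$ be the $P^y$-mass of type $(y,i)$, and let $\iota_y=1-\sum_ip_i^y$. All remaining indices, including the blank, have $ys_j\le0$. Hence
$$y\bar s_y\le\tau\Big(3(1-\iota_y)+\sum_ip_i^yU_i^y+8N^{-2}\Big).$$
Comparing the two bounds gives
$$3\iota_y+\max_iU_i^y\le\sum_ip_i^yU_i^y+O(N^{-2}).$$
Since $U\ge0$, we conclude that $\iota_y=O(N^{-2})$ and
$$\max_iU_i^y\le\sum_iz_i^yU_i^y+O(N^{-2}).\tag{13}$$

**Step 5 (The payoffs are those of the game).** We now have $\bar q\ge1/2$, so $\phi\le6$. We also have $\sum_l|q_{(y,l)}-z_l^y/2|=O(N^{-2})$. By (9),
$$U_i^y=\tfrac\phi2(R^yz^{-y})_i+O(N^{-2}).$$
Since $N^2\le a\tau\le4^N$, we have $t_1\ge1\ge t_{2N}$. Some $t_r$ therefore lies in $[1/2,2]$, and $\phi\ge t_r/(1+t_r)^2\ge2/9$. Dividing (13) by $\phi/2$ proves the lemma. ∎

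*Proof of Theorem 3(a).* Take $\sigma=1$, $T=N^{\lceil11/\varepsilon\rceil}$, $\tau=N^5/m$ and $\eta=1/m$. Then (8) holds and $\beta\le N^{10}/m\le m^{-1+\varepsilon}$. Choose $c$ with $m^c\le N$, so that $\lambda\ge2^{-m^c}$ implies $a\le2^N$. Lemma 3 and (F1) give the claim. The allowed range includes $a=\Gamma$, which also completes the proof of PPAD-completeness. ∎

*Proof of Theorem 3(b).* Take $T=1$, $\tau=N^4$, $\sigma=N^{-9}$, $\eta=100$ and $c=1/2$. Again (8) holds.

By Step 2, a cure has $u=u^\circ$. Then $u^\top\mu=u^\top A(P)u\ge\|u\|^2$ and $\|u\|\ge3$. Its error on every group is at most $\Phi(-3)<0.01$.

Now suppose $V:=\|v\|_1>100\|u\|$. For $y=+1$, let $\gamma$ indicate the negative entries of $v$. For $y=-1$, let it indicate the positive entries. The mean margins of these two groups sum to $2u^\top\mu-V$, even if the classifier uses a nonzero threshold. So one of them is at most $-0.46V$. Its standard deviation is at most $\|u\|+\sigma V\le0.02V$, and its error exceeds $0.99$.

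An intervention with worst-group error at most $0.99$ is therefore a $100$-cure, and Lemma 3 applies. ∎

### B.4 Hardness for Non-exponential Losses

We prove Theorem 4(b). Constants may now depend on $\ell$.

**A tail bound.** Let $c_1=-\mathbb E[Ze^{-\psi_0Z_+}]/\mathbb Ee^{-\psi_0Z_+}\in(0,1)$, where $Z_+=\max(Z,0)$. For $t_0\ge0$ and $\nu\ge1$, the function $z\mapsto g(t_0+\nu z)e^{\psi_0z_+}$ is nonincreasing. Reweighting by a nonincreasing function cannot raise a mean. With integration by parts, this gives
$$\frac{\nu\,\mathbb E\ell''(t_0+\nu Z)}{\mathbb Eg(t_0+\nu Z)}=-\frac{\mathbb E[Zg(t_0+\nu Z)]}{\mathbb Eg(t_0+\nu Z)}\ge c_1.\tag{14}$$

**The activation.** Fix a rational $\mu_*\in(0,c_1/4)$. The *base risk* $\mathbb E\ell(u(\mu_*+Z)+yw_0)$, for $(u,w_0)\in\mathbb R^2$, has a unique minimizer $(\nu_*,0)$ with $\nu_*>0$. Put
$$\chi_*=\mu_*/\nu_*,\qquad\bar g(s)=\mathbb Eg\big(s+\nu_*(\mu_*+Z)\big),\qquad\psi=-\bar g'/\bar g .$$
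The function $\psi$ is continuous, with values in $(0,\Psi]$.

It is also nonconstant. Otherwise $\bar g$ would be exponential, so $g$ would have the same Gaussian smoothing as some exponential function $g_1$. The two-sided Laplace transform of $(g-g_1)(t)e^{-t^2/(2\nu_*^2)}$ would then vanish. This forces $g=g_1$, which is case (a).

**Lemma 4.** *There is $\epsilon_0>0$ for which the following is PPAD-hard. Given $M\in\mathbb R^{n\times n}$ and $\vartheta\in\mathbb R^n$, find $z\in[0,\Psi]^n$ with $\|z-\psi(\vartheta+Mz)\|_\infty\le\epsilon_0$. Here $\psi$ acts coordinatewise, $M$ has $O(1)$ nonzero entries per row, all entries come from a fixed finite set, and $\chi_*^2M$ and $\chi_*\vartheta$ are rational.*

*Proof.* Choose $t_0,t_1$ and levels with $\psi(t_0)<\alpha_1<\alpha_2<\alpha_3<\psi(t_1)$. Read a value at most $\alpha_1$ as 0, a value at least $\alpha_3$ as 1, and any other value as $\bot$. Fix three continuous functions on $[0,\Psi]^2$ or $[0,\Psi]$:

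- For NOR, the function equals $t_1$ if both inputs are at most $\alpha_1$, and $t_0$ if either is at least $\alpha_3$.
- For the first output of PURIFY, it equals $t_0$ on $[0,\alpha_1]$ and $t_1$ on $[\alpha_2,\Psi]$.
- For the second output of PURIFY, it equals $t_0$ on $[0,\alpha_2]$ and $t_1$ on $[\alpha_3,\Psi]$.

If each node is within a small enough constant of $\psi$ applied to its function, then all gates in (F3) are satisfied.

By (F4), approximate the three functions by fixed networks, and perturb their weights to meet the rationality requirement. Give each node its own copy of the hidden units, and use the network's output as that node's preactivation. By uniform continuity, a small enough $\epsilon_0$ gives the required accuracy. ∎

**Construction.** Pad the network so that $n$ is large. Put $L=n^2$ and $T=n^{\lceil10/\varepsilon\rceil}$. Each class owns $L$ *groups* of $T$ twin pairs. Thus $m=4LT$ and $a=\Gamma=LT$. Take $\sigma=1$ and $\eta=m^{-2}$.

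The invariant coordinates are $*,0,1,\dots,n$. The mean $\mu$ equals $\mu_*$ at $*$ and $1/n$ elsewhere. For $l\in[n]$, put
$$d_l=n\chi_*\vartheta_lf_0+2Ln\chi_*^2\sum_iM_{li}(f_0-f_i).$$
Among the groups owned by class $-1$, choose two for each $l$:

- the *unit group* $l$, whose concepts have the list $\{(d_l\pm f_l)/a\}$;
- a *mirror group*, whose concepts have the list $\{-d_l/a\}$.

All other groups are *pure*, with list $\{0\}$. Then $a\beta=O(n^3)$, so $\beta\le m^{-1+\varepsilon}$.

Let $P$ be any $\eta$-cure. Every $o(1)$ below is as $n\to\infty$, uniformly over networks, $\eta$-cures and indices.

**Step 1 (The tilted masses are forced).** By (7), $\|\chi u\|=O(n^3)$, so $\chi\|v\|_1=O(n^3\eta)$. For a group $\mathcal G$ with owner $o$, we have $\sum_{j\in\mathcal G}\gamma_j=T\,\mathbf 1\{y=o\}$. Summing the third equation in (7) over $\mathcal G$ gives
$$\tilde{\mathbb E}[y\,\mathbf 1\{J\in\mathcal G\}]=-\frac o{2L}+\frac\chi a\sum_{j\in\mathcal G}v_j .$$
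The last terms have total magnitude $O(\eta)$. So each of the $2L$ disjoint events $\{y=-o,\ J\in\mathcal G\}$ has tilted probability at least $1/(2L)$, up to errors that sum to $O(\eta)$. The tilted law of the class and the group is therefore within $O(\eta)$, in total variation, of the uniform law on these events.

**Step 2 (The invariant equations).** The contributions of the vectors $\pm d_l$ to $a\tilde{\mathbb E}[yb]$ cancel up to a total error $O(n^3\eta)$.

Let $\mathbf 1_l$ indicate that $J$ lies in unit group $l$. On this event, write the margin as $t=t'+\omega u_l$. Here $\omega$ is $y$ times the sign in front of $f_l$, and is an independent uniform sign under the untilted law. With $Q$ independent and uniform on $[-1,1]$,
$$\tilde{\mathbb E}[\omega\mathbf 1_l]=-\frac{z_lu_l}{2L},\qquad z_l:=\frac{2L\,\mathbb E[\ell''(t'+Qu_l)\mathbf 1_l]}{\mathbb Eg(t)}\ge0 .$$
The second equation in (7) becomes
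$$\chi u_*=\mu_*,\qquad\chi u_0=\frac1n+O(n^3\eta),\qquad\Big(\chi+\frac{z_l}{2L}\Big)u_l=\frac1n+O(n^3\eta).\tag{15}$$
In particular, all entries of $u$ are positive. With $\nu=\|w\|$, we get $\chi\nu=\mu_*+o(1)$.

**Step 3 (The weights are bounded).** Suppose $\nu\ge1$, and take a class with $yw_0\ge0$. Condition on this class, an environment, and a concept in a pure group. The margin is then $t_0+\nu Z$, where
$$\chi t_0\ge\chi u^\top\mu-(1+a)\chi\|v\|_1\ge\mu_*^2-o(1)>0 .$$
By Step 1, these events have total tilted probability $1/2-o(1)$. So (14) gives $\chi\nu\ge c_1/2-o(1)$, contradicting Step 2. Hence $\nu<1$ and $\chi=\mu_*/u_*\ge\mu_*$.

It follows that $u_i=O(1/n)$ for $0\le i\le n$, and that $(1+a)\|v\|_1=o(1)$. By (6) and Step 1, $z_l\le\Psi+o(1)$. Equation (15) now gives $2Ln(u_0-u_l)=z_l/\chi^2+o(1)$. Therefore
$$S_l:=d_l^\top u=\frac{\chi_*}\chi\vartheta_l+\frac{\chi_*^2}{\chi^2}(Mz)_l+o(1)=O(1).\tag{16}$$

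**Step 4 (The scale converges).** We have $\nu=u_*+o(1)$ and
$$t=u_*\mu_*+\nu Z+y(w_0+S)+o(1).\tag{17}$$
Here $S$ equals $S_l$ on unit group $l$, equals $-S_l$ on its mirror, and is $0$ otherwise.

By (6) and (16), tilting changes the law of $J$ within each class by bounded factors. Unit and mirror groups have tilted mass $o(1)$, so they also have untilted mass $o(1)$. Moreover $w_0=O(1)$, since the risk is at most $\ell(0)$ and one class would otherwise have unbounded loss.

Take any sequence of networks and $\eta$-cures with $n\to\infty$. Let $(\bar u,\bar w_0)$ be a limit point of $(u_*,w_0)$, and put $\bar t=\bar u(\mu_*+Z)+y\bar w_0$. By dominated convergence, the equations $\tilde{\mathbb E}y=0$ and $\chi u_*=\mu_*$ become
$$\mathbb E[yg(\bar t)]=0,\qquad\bar u\,\mathbb E\ell''(\bar t)=\mu_*\,\mathbb Eg(\bar t).$$
These are the first-order conditions of the base risk. Hence $u_*=\nu_*+o(1)$, $w_0=o(1)$ and $\chi=\chi_*+o(1)$.

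**Step 5 (Decoding).** By Step 1, class $-1$ contributes $O(L\eta)$ to $z_l$, while $2L\,\tilde{\mathbb E}[\mathbf 1\{y=1\}\mathbf 1_l]=1+o(1)$. With (16), (17) and Step 4, this gives
$$z_l=\psi(S_l)+o(1),\qquad S_l=\vartheta_l+(Mz)_l+o(1).$$
So $z$ solves the network up to $o(1)$.

It remains to read $z$ from $P$. Fix a pure group $\mathcal G_0$ owned by class $-1$. Within class $+1$, its tilted mass and that of unit group $l$ have ratio $1+o(1)$. Thus
$$\frac{P^+(\mathcal G_0)}{P^+(\text{unit group }l)}=\frac{\bar g(S_l)}{\bar g(0)}+o(1).$$
The function $\bar g$ is continuous and strictly decreasing, and $S_l$ lies in a fixed compact interval. So $z_l$ is, up to $o(1)$, a fixed continuous function of this ratio. A finite table approximates that function to any constant accuracy, and yields a solution to the problem of Lemma 4 in polynomial time. This proves Theorem 4(b). ∎

**Remark.** The hardness does not come from the length of the output. Near the exact cure of Theorem 1, the pure groups have constant mass and their margins are bounded with constant probability. They therefore contribute at least $I/\mathrm{poly}(m)$ to the Hessian of the risk. Rounding that cure to $O(\log m)$ bits per entry gives an $m^{-2}$-cure.
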